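# The Limits of Scores and Forecasts for Paying Peer Reviewers

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction aims to pay reviewers for the information in their reviews. The H-DIPP mechanism of Srinivasan and Morgenstern measures this information conditionally on another reviewer's signals, so with fixed hyperparameters it pays a panel of nearly perfect reviewers almost nothing. We determine the cost of removing this defect, for mechanisms that use one payment rule for all priors and collect only scores and forecasts of peers' scores on a single paper.

Suppose $n$ reviewers choose among $D\ge3$ score vectors. Require that, on all conditionally i.i.d. priors with full support, expected honest pay is continuous and never rises when the signals are garbled. Measured from the pay of an uninformed panel, the supremum of expected pay is then at least $(D-2)/(2n^2)$ times the pay for learning one fair bit. For fixed $n$, this factor is exponential in the number of review criteria. For $n\ge4$, a truthful mechanism attains the optimal order $\max\{1,D/n^2\}$.

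We also show that, for $D\ge n+2$, an $f$-mutual information can be paid on all full-support priors exactly when $f$ is a polynomial of degree at most $n-1$. This excludes Shannon information and leaves three reviewers only multiples of $\chi^2$.

## 1 Introduction

A conference that pays its reviewers has no answer key against which to check their work. The Hierarchical Mutual Information Paradigm (HMIP) of Kong and Schoenebeck (2018) proposes to pay the mutual information between a reviewer's signals and a peer's. HMIP is an idealization: it takes a joint distribution as input, while a panel supplies one sample.

Srinivasan and Morgenstern (2021) approach this ideal with H-DIPP, in which three reviewers score a paper on $T$ criteria and then forecast one another's scores. They note a remaining difference (their Appendix D.1): H-DIPP pays a mutual information *conditioned on the forecaster's private signals*. They also ask how variable the payments are, and whether a few more reviewers would help (their Appendix H).

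We ask how far any redesign of the prediction game can close this gap. We allow any number of rounds and arbitrary payments, which may be randomized, unbounded or discontinuous. We require that reviewers report only scores and forecasts of scores, and that one payment rule serves every prior. Priors have full support, and the criteria may depend on each other arbitrarily.

Section 2 motivates the problem, Section 3 states the results, Section 4 covers related work, and Section 5 discusses scope. All proofs are in Appendix B.

**Main Contributions.**

1. We prove that if expected pay is continuous and monotone in information, its range is $\Omega(D/n^2)$ times its reward for one bit, where $D\ge2^T$. For $n\ge4$ conditionally i.i.d. reviewers, we give a truthful mechanism that is optimal up to a constant factor.
2. We show that if such pay has a finite range and rewards one bit at all, its variance is unbounded over priors, for every panel size.
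3. We identify the $f$-mutual informations that $n\le D-2$ reviewers can be paid. For fixed $n$ and large $D$, we also show that a flat fee is asymptotically the best worst-case approximation of Shannon information.

## 2 Background

### 2.1 Motivations for Monotone Pay

Mutual information never increases when signals are degraded. A conference has three reasons to want a well-scaled payment with this property.

**M1 Effort.** A panel that agrees to skim a paper should not earn more than one that reads it.

**M2 Matching.** Panels of specialists should not earn less than panels of outsiders.

**M3 Budget.** Some panels can agree only on whether a paper is sound, while others agree on many criteria. A rate that covers the effort of the former should not make the latter unaffordable.

### 2.2 Where H-DIPP Falls Short

By Lemma 4 of Srinivasan and Morgenstern, honest pay in H-DIPP is a linear combination of conditional entropies and conditional mutual informations. Each is conditioned on one reviewer's entire score vector, so each tends to zero with the probability that the reviewers disagree. With fixed hyperparameters, H-DIPP thus pays perfect experts, in the limit, what it pays a panel that submits constant scores.

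The cause is not specific to H-DIPP. An accurate reviewer forecasts that her peers saw what she saw. Her forecast need not reveal how often *other* kinds of papers occur, and that is what determines how much the panel has learned.

## 3 The Limits of Forecast Mechanisms

**Summary.** We construct priors in which each reviewer's report depends on the weight of at most one of many possible paper types. If each type is included independently with probability $\tau$, the suitably weighted expected pay is a polynomial of degree at most $n$ in $\tau$. A monotone payment that rewards one bit must make such a polynomial change quickly near $\tau=0$. Markov's inequality then forces a large range.

### 3.1 Setup

**Notation.** There are $n\ge2$ risk-neutral reviewers and $T$ criteria. Criterion $t$ has a finite scale $\Sigma_t$ with at least two values. A *review* is an element of $\Sigma=\Sigma_1\times\dots\times\Sigma_T$, and $D=|\Sigma|$.

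A *prior* is a commonly known distribution $P$ with full support on $\Sigma^n$. A reviewer who completes $t$ criteria observes the first $t$ coordinates of her review, at a finite cost. With full effort, reviewer $k$ observes $x_k$, and her *honest forecast* is $q_k=P(X_{-k}=\cdot\mid X_k=x_k)$. Expressions such as $q_1(x_2)$ and $q_1(x_3\mid x_2)$ denote its marginals and conditionals. Logarithms are natural.

**Definition 1 (Forecast Mechanism).** A forecast mechanism is a protocol, fixed across priors, in which the distribution of payments under honest full-effort play is determined by $(x,q_1,\dots,q_n)$. Let $r$ be the total payment, with finite conditional mean $F(x,q_1,\dots,q_n)$. The *honest pay* is
$$W(P)=\sum_{x\in\Sigma^n}P(x)\,F\big(x,P(\cdot\mid x_1),\dots,P(\cdot\mid x_n)\big).$$

This covers every protocol in which reviewers give scores and predict functions of their peers' scores, possibly after being shown some of those scores. H-DIPP with fixed hyperparameters is an example. Our lower bounds use no incentive constraint, and they also hold if $r$ is a single reviewer's payment.

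**Paper Types.** Let $\mathcal P_S$ be the set of priors of the form $\sum_s p_s\nu_s^{\otimes n}$ with at most $S$ terms. The paper has a hidden type $s$, and the reviews are i.i.d. given the type. A *garbling* is a strictly positive stochastic matrix $\theta$ on $\Sigma$. We write $\theta P$ for the prior obtained when every reviewer applies $\theta$ independently.

**Definition 2 (Information Measure).** An information measure on $\mathcal P_S$ is a continuous function $M$ that vanishes on $\mathcal P_1$ and satisfies $M(\theta P)\le M(P)$ for every garbling. Its *range* and *one-bit reward* are
$$B=\sup_{P\in\mathcal P_S}M(P),\qquad \Delta=\sup_{\nu,\nu'>0}M\big(\tfrac12\nu^{\otimes n}+\tfrac12\nu'^{\otimes n}\big).$$

Every prior can be garbled into every member of $\mathcal P_1$. Hence vanishing on $\mathcal P_1$ is only a normalization, and $M\ge0$.

**Mechanism Design Background.** A strategy profile is a Bayesian Nash equilibrium (BNE) if no reviewer gains by deviating, and it is strict if every deviation loses. Following Schoenebeck and Yu (2020), a prior is *second-order stochastically relevant* if, for all distinct reviewers $j,k,l$ and reviews $c\ne c'$, some $x_j$ satisfies
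$$P(X_l=\cdot\mid x_j,X_k=c)\ne P(X_l=\cdot\mid x_j,X_k=c').$$
We apply this condition to whole reviews.

### 3.2 Lower Bounds

**Theorem 1 (Price of Monotone Pay).** *Let $3\le S\le D$, and let $M$ be an information measure on $\mathcal P_S$ with $B<\infty$. If a forecast mechanism satisfies $|W-M|\le\delta$ on $\mathcal P_S$, then*
$$\Delta\le4\delta+\frac{2n^2(B+2\delta)}{S-2}.$$
*In particular, if $W$ is itself such an information measure, then $B\ge\frac{S-2}{2n^2}\Delta$.*

Take $S=D$. Keeping $B$ within a constant factor of $\Delta>0$ then requires $n=\Omega(\sqrt D)=\Omega(2^{T/2})$ reviewers. For the example of Srinivasan and Morgenstern, with three reviewers and five criteria on five-point scales, $B\ge173\Delta$.

For Shannon information, even approximation fails.

**Theorem 2 (Approximating Shannon Information).** *Let $3\le S\le D$. If a forecast mechanism satisfies $|W-I(X_1;X_2)|\le\delta$ on $\mathcal P_S$, then*
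$$\delta\ge\frac12\ln\frac{S-1}{2e\,n^2\ln S}.$$

The flat fee $\frac12\ln S$ has error at most $\frac12\ln S$. For fixed $n$, it is therefore optimal up to an additive $O(\ln\ln S)$ as $S$ grows.

The next result applies at every panel size.

**Theorem 3 (Variance).** *Let $D\ge3$. Suppose the honest pay of a forecast mechanism is an information measure on $\mathcal P_3$ with $\Delta>0$ and $B<\infty$. For every sufficiently small $\varepsilon>0$, there is a prior in $\mathcal P_3$ at which*
$$\operatorname{Var}(r)\ge\Big(\frac{\Delta}{25\,n\varepsilon}\Big)^2-B^2.$$
*In this prior, each type has its own correct review, which each reviewer observes with probability at least $1-\varepsilon$.*

On a fixed outcome space, the log score of a correct forecast has a uniformly bounded second moment. Thus no fixed linear combination of log scores and bounded payments yields an information measure with $\Delta>0$, however many reviewers take part.

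### 3.3 Which Mutual Informations Can Be Paid

HMIP allows any $f$-mutual information. For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, we use the convention
$$\mathrm{MI}^f(X_1;X_2)=\sum_{x_1,x_2}P(x_1)P(x_2)\,f\!\Big(\frac{P(x_1,x_2)}{P(x_1)P(x_2)}\Big).$$
Shannon information has $f(z)=z\ln z$, and $\chi^2$ information has $f(z)=(z-1)^2$. The following theorem concerns all priors, including those with heterogeneous reviewers.

**Theorem 4 (Payable Mutual Informations).** *Let $D\ge n+2$.*

*(a) Some forecast mechanism has $W(P)=\mathrm{MI}^f(X_1;X_2)$ for every prior $P$ if and only if $f$ is a polynomial of degree at most $n-1$.*

*(b) For such $f$ and $n\ge3$, the mechanism can be chosen so that, once the reviews are observed, honest reporting is a strict BNE at Lebesgue-almost every prior.*

In this family, two reviewers can be paid only zero, and three can be paid exactly the multiples of $\chi^2$. The conditioning in H-DIPP can therefore be removed with three reviewers, but only by changing the measure. On $\mathcal P_S$, $\chi^2$ has $B/\Delta=S-1$, which is the order required by Theorem 1.

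### 3.4 A Matching Mechanism

#### 3.4.1 Mechanism and Payments

Let $n\ge4$, $3\le S\le D$ and $d=\lfloor n/4\rfloor$. Define the Fejér polynomial $\kappa$, of degree $d-1$, and an increasing polynomial $\varphi$, of degree $2d-1$, by
$$\kappa(\sin^2\vartheta)=\frac{\sin^2(d\vartheta)}{d^2\sin^2\vartheta},\qquad \varphi(v)=\frac{\int_0^v\kappa(u)^2\,du}{\int_0^1\kappa(u)^2\,du}.$$
Expand $\varphi\big(\frac{y-1}{S-1}\big)=\sum_{j=0}^{2d-1}a_jy^j$. Let $Q(q,y)=2q(y)-\|q\|_2^2$ be the quadratic scoring rule. Reviewer indices are cyclic.

> **Mechanism 1** (hyperparameter $\alpha>0$)
>
> 1. Every reviewer $k$ simultaneously submits a review $\hat x_k$ and a forecast $q_k$.
> 2. Set $r_k^{\rm forecast}=Q(q_k,\hat x_{-k})-\|q_{k+1}\|_2^2$.
> 3. Let $\pi_c$ be the law of $X_{k+1}$ given $X_k=c$ under $q_{k-1}$, taken to be uniform if undefined. Set $r_k^{\rm review}=Q(\pi_{\hat x_k},\hat x_{k+1})-\sum_c q_{k-1}(X_k=c)\|\pi_c\|_2^2$.
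> 4. Number the reviewers other than $k$ as $1,\dots,n-1$. Set $r_k^{\rm bonus}=\frac1n\sum_ja_jZ_j$, where $Z_0=1$ and
> $$Z_j=\frac{\prod_{i=1}^jq_{2i-1}(\hat x_{2i})\,q_{2i}(\hat x_{2i-1})}{q_{n-1}(\hat x_1,\dots,\hat x_{2j})}.$$
> Take $Z_j=0$ if the denominator vanishes.
> 5. Pay reviewer $k$ the amount $\alpha(r_k^{\rm forecast}+r_k^{\rm review})+r_k^{\rm bonus}$.

Step 4 is well defined because $2j\le n-2$. Steps 2 and 3 provide incentives at no expected cost to the conference, while step 4 sets the level of pay.

#### 3.4.2 Equilibria

**Theorem 5 (Tightness).** *The honest pay of Mechanism 1 does not depend on $\alpha$. On $\mathcal P_S$, it is an information measure with*
$$B\le1,\qquad \Delta\ge\frac1{13}\min\Big\{1,\frac{\lfloor n/4\rfloor^2}{S-1}\Big\}.$$
*Moreover:*

*(a) Once the reviews are observed, honest reporting is a BNE at every prior.*

*(b) At every second-order stochastically relevant prior and for any effort costs, completing all criteria and reporting honestly is a strict BNE when $\alpha$ is large enough.*

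*(c) Every zero-effort equilibrium with independent randomization and integrable payments has total expected pay zero.*

Since $B\ge\Delta$ always holds, Theorems 1 and 5 show that the optimal ratio on $\mathcal P_S$, for $n\ge4$, is
$$B/\Delta=\Theta\big(\max\{1,S/n^2\}\big).$$

## 4 Related Work

We discuss mechanisms for one task, limits on peer prediction, and the tools that we borrow.

### 4.1 Mechanisms for a Single Task

The Bayesian Truth Serum (Prelec, 2004) introduced reports consisting of a signal and a forecast. Witkowski and Parkes (2012a) and Radanovic and Faltings (2013) adapted it to small groups. Kong and Schoenebeck (2019) explain its expected score through conditional mutual information.

The closest predecessors of our work are H-DIPP and the Differential Peer Prediction mechanisms of Schoenebeck and Yu (2020). The latter pay a conditional mutual information with three agents and are *strongly truthful*: honesty is the best-paid equilibrium. That property compares equilibria at fixed information. We compare panels with different information, including that of the forecaster.

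### 4.2 Limits of Peer Prediction

Gao, Wright and Leyton-Brown (2016) show how shared cheap signals undermine incentives for effort. Zheng, Yu and Chen (2021) study the limits of elicitation with many tasks.

The closest lower bounds concern estimating information from signal reports on several tasks. Aznag et al. (2026) show that, for binary signals, determinant mutual information is the only option with four or five samples. Kong (2026) shows that $2D$ tasks are necessary and sufficient for a nonzero measure on $D$ signals.

Both papers rely on expected pay being a polynomial in the prior. This fails when reviewers report real-valued forecasts: conditional Shannon information and $\chi^2$ can both be paid, and neither is a polynomial. Our argument instead limits how many parts of the prior one report profile depends on.

### 4.3 Techniques

Symmetrization is due to Minsky and Papert (1969), and we combine it with Markov's inequality as Nisan and Szegedy (1994) do. Our constructions use several known devices:

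- Inverse-probability weighting (Horvitz and Thompson, 1952).
- Recovering ratios of prior probabilities from forecasts (as in Prelec, Seung and McCoy, 2017).
- Scoring a signal through a peer's updated forecast (Zhang and Chen, 2014; Schoenebeck and Yu, 2020).
- Charging one agent's expected reward to others (d'Aspremont and Gérard-Varet, 1979).
- Side bets that are fair only to honest agents (Crémer and McLean, 1988).

## 5 Discussion

Within forecast mechanisms, monotone pay that rewards one bit is possible, but it costs a large range or a large panel, and it entails unbounded variance. These conclusions have the following limits.

**Richer Reports.** A reviewer who also states what she would have forecast after every other review reveals the whole prior. So does a forecast made verifiably before reading the paper, in the spirit of Witkowski and Parkes (2012b). Our lower bounds cover neither kind of report, nor mechanisms that pool several papers.

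**Knowledge of the Prior.** Srinivasan and Morgenstern tune their hyperparameters to the prior, while noting that practice may require a single setting. Our bounds concern a single setting. We also do not impose their conditional independence assumption across criteria, and we do not claim an exponential dependence on $T$ under that assumption.

**Other Equilibria.** Our constructions show that the bounds are sharp, and they are not proposals for deployment. Their payments can be negative and highly variable. We do not claim that they are strongly truthful, and Theorem 4(b) makes no claim about dishonest equilibria.

## A Directions for Future Work

1. **Heterogeneous Panels.** Is the order $D/n^2$ attainable if pay must be monotone on all priors and under a separate garbling for each reviewer?
2. **Beyond $f$-Mutual Information.** On large alphabets, is $\chi^2$ the only continuous pairwise information measure, up to scaling, that three reviewers can be paid?
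3. **Equilibrium Selection.** Can a forecast mechanism have monotone pay and also be strongly truthful?

## B Proofs

We use three standard facts.

- **Markov's inequality for polynomials.** If a polynomial of degree at most $d$ maps $[0,1]$ into an interval of length $\ell$, then its derivative is at most $d^2\ell$ in absolute value on $[0,1]$.
- **Fréchet's theorem.** A continuous function on an interval whose $n$-th finite differences all vanish is a polynomial of degree less than $n$.
- **Data processing.** Applying a channel to either argument does not increase an $f$-mutual information.

For a strictly positive measure $\mu$ on $\Sigma^n$ with total mass $|\mu|$, let $W(\mu)$ and $M(\mu)$ denote the values at $\mu/|\mu|$. Define
$$G(\mu)=|\mu|\,W(\mu)=\sum_x\mu(x)\,F\big(x,\mu(\cdot\mid x_1),\dots,\mu(\cdot\mid x_n)\big).\tag{1}$$
The term indexed by $x$ depends on $\mu$ only through its restrictions to the $n$ slices $\{y:y_k=x_k\}$.

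### B.1 The Test Priors

Label the reviews $0,\dots,D-1$, and put $N=S-1$. Let $u_\varepsilon$ give mass $1-\varepsilon$ to review $0$ and spread the rest uniformly. For $a>0$ and $z\in[0,\infty)^N$, set
$$\mu_\varepsilon(a,z)=a\,u_\varepsilon^{\otimes n}+\sum_{i=1}^Nz_i\,\mathbf 1_{(i,\dots,i)},$$
where $\mathbf 1_y$ is the point mass at $y$. After normalization, this measure lies in $\mathcal P_S$.

For a list $p$ of at most $S$ positive weights, let
$$h(p)=\sup_{\nu_s>0}M\Big(\sum_sp_s\nu_s^{\otimes n}\Big).$$
The function $h$ is invariant under permuting or rescaling the list, and $h(1,1)=\Delta$. Write $1^k$ for a list of $k$ ones.

**Lemma 1.** *Let $M$ be an information measure on $\mathcal P_S$ with $B<\infty$.*

*(a) Each term of (1) at $\mu_\varepsilon(a,z)$ depends on $z$ only through those $z_i$ with $i\in\{x_1,\dots,x_n\}$.*

*(b) As $\varepsilon\to0$, $M(\mu_\varepsilon(a,z))\to h(a,z_+)$, where $z_+$ lists the nonzero entries of $z$.*

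*(c) For $1\le k\le N$, $\liminf_{\eta\to0}h(\eta,1^k)\ge h(1^k)$.*

*Proof.* (a) The only diagonal point in the slice $\{y_k=x_k\}$ is $(x_k,\dots,x_k)$.

(b) Approximating the point masses by strictly positive distributions and using continuity gives $M(\mu_\varepsilon(a,z))\le h(a,z_+)$.

Conversely, fix strictly positive distributions $\nu_0$ and $\nu_i$, for those $i$ with $z_i>0$. Put $\nu_i=\nu_0$ for every other review $i$. Let row $i\ne0$ of $\theta$ be $\nu_i$, and let row $0$ be
$$\frac1{1-\varepsilon}\Big(\nu_0-\frac{\varepsilon}{D-1}\sum_{i\ne0}\nu_i\Big).$$
For small $\varepsilon$, this is a garbling, and it sends $u_\varepsilon$ to $\nu_0$. Therefore
$$M(\mu_\varepsilon(a,z))\ge M\Big(a\nu_0^{\otimes n}+\sum_iz_i\nu_i^{\otimes n}\Big).$$
Take the lower limit in $\varepsilon$, and then the supremum over the distributions.

(c) Fix $k$ strictly positive distributions and add one more with weight $\eta$. Let $\eta\to0$, use continuity, and take the supremum. ∎

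### B.2 Proof of Theorem 1

Put $\ell=B+2\delta$. On $\mathcal P_S$, the values of $W$ lie in $[-\delta,B+\delta]$. Let $\xi\in\{0,1\}^N$ have independent Bernoulli($\tau$) coordinates. By Lemma 1(a), for all $a,b>0$,
$$\tau\mapsto\mathbb E\,G(\mu_\varepsilon(a,b\xi))\ \text{ is a polynomial of degree at most }n.\tag{2}$$

*Step 1: one common type and one rare type earn little.* Take $a=1$ and $b=\eta$. The polynomial (2) takes values in an interval of length $(1+N\eta)\ell$. Its derivative at zero is
$$\sum_{i=1}^N\big[G(\mu_\varepsilon(1,\eta e_i))-G(\mu_\varepsilon(1,0))\big].$$
The prior $\mu_\varepsilon(1,0)$ lies in $\mathcal P_1$, so $G(\mu_\varepsilon(1,0))\le\delta$. Apply Markov's inequality and let $\varepsilon\to0$. Lemma 1(b) gives
$$(1+\eta)\big(h(1,\eta)-\delta\big)-\delta\le\frac{n^2(1+N\eta)\ell}{N}.$$
Hence
$$h_0:=\limsup_{\eta\to0}h(1,\eta)\le2\delta+\frac{n^2\ell}{N}.\tag{3}$$

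*Step 2: a second common type adds little.* Now take $a=\eta$ and $b=1$, so that the noisy type is the rare one. Let $\eta\to0$ along a sequence. By Lemma 1(b), we can choose $\varepsilon=\varepsilon(\eta)$ so that
$$M(\mu_\varepsilon(\eta,\xi))-h(\eta,1^{|\xi|})\to0$$
for each of the finitely many $\xi$. Pass to a subsequence along which each $W(\mu_\varepsilon(\eta,\xi))$ converges, to a limit $w(\xi)\in[-\delta,B+\delta]$.

Let $w_k$ be the average of $w(\xi)$ over $|\xi|=k$. The symmetry $h(\eta,1)=h(1,\eta)$ and Lemma 1(c) give
$$w_1\le h_0+\delta,\qquad w_k\ge h(1^k)-\delta\quad(1\le k\le N).\tag{4}$$

The polynomials (2) converge to $\mathbb E[|\xi|\,w(\xi)]$. This limit therefore has degree at most $n$, and it vanishes at $\tau=0$. Since $k\binom Nk=N\binom{N-1}{k-1}$,
$$\psi(\tau):=\frac{\mathbb E[|\xi|\,w(\xi)]}{N\tau}=\mathbb E\,w_{1+Y},\qquad Y\sim\mathrm{Bin}(N-1,\tau).$$
So $\psi$ is a polynomial of degree at most $n-1$, with values in $[-\delta,B+\delta]$ on $[0,1]$. By Markov's inequality,
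$$|\psi'|\le(n-1)^2\ell\quad\text{on }[0,1].\tag{5}$$

Finally, $\psi'(0)=(N-1)(w_2-w_1)$. Combining (3), (4) and (5),
$$\Delta\le w_2+\delta\le w_1+\delta+\frac{(n-1)^2\ell}{N-1}\le4\delta+\frac{n^2\ell}{N}+\frac{(n-1)^2\ell}{N-1}\le4\delta+\frac{2n^2\ell}{S-2}.\qquad∎$$

**Remark.** For $S=D$ and $n\ge3$, it suffices that $|W-M|\le\delta$ on the second-order stochastically relevant priors. Add a small $\gamma>0$ to every $z_i$, and send $\gamma\to0$ before the other limits. Property (2) is unaffected, and the values of $M$ converge by continuity. The modified priors are relevant: for $c\ne c'$ with $c\ne0$, a third review has law $u_\varepsilon$ given the pair $(c,c')$, but not given $(c,c)$.

### B.3 Proof of Theorem 2

The function $M=I(X_1;X_2)$ is an information measure, and it is at most the entropy of the type. Thus $B\le\ln S$ and $h_0=0$. Taking distributions near distinct point masses gives $h(1^k)=\ln k$.

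If $2\delta\ge\ln S$, the claim is immediate. So assume $2\delta<\ln S$, which gives $\ell\le2\ln S$.

Use the polynomial $\psi$ from the preceding proof. We have
$$\mathbb E\frac1{1+Y}=\frac{1-(1-\tau)^N}{N\tau}\le\frac1{N\tau}.$$
By (4) and Jensen's inequality,
$$\psi(\tau)\ge\mathbb E\ln(1+Y)-\delta\ge\ln(N\tau)-\delta.$$
On the other hand, $\psi(0)=w_1\le\delta$. At $\tau=1/(2n^2\ln S)$, inequality (5) gives $\psi(\tau)\le\delta+1$. Therefore $2\delta\ge\ln(N\tau)-1$, which is the claim. ∎

### B.4 Proof of Theorem 3

Use the test priors with $N=2$. Abbreviate $G(\mu_\varepsilon(a,(y,z)))$ to $G(a,y,z)$, and put
$$J(a;y,z)=G(a,y,z)-G(a,y,0)-G(a,0,z)+G(a,0,0).$$
Let $g(p)=h(p)\sum_sp_s$. By Lemma 1(b), $J(a;y,z)\to g(a,y,z)-g(a,y)-g(a,z)$ as $\varepsilon\to0$. Since $g$ is symmetric,
$$J(1;2,2)-J(2;1,2)-J(2;1,1)+J(1;1,2)\longrightarrow g(2,2)-g(1,1)=2\Delta.\tag{6}$$

Let $A$ be the event that reviews $1$ and $2$ both occur in $x$. By Lemma 1(a), every term of (1) with $x\notin A$ cancels within each $J$. The left side of (6) is thus a signed sum of sixteen quantities $|\mu|\,\mathbb E_{\mu/|\mu|}[r\mathbf 1_A]$. Their masses $|\mu|$ add up to $12+14+12+10=48$.

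For small $\varepsilon$, one of these priors therefore has $|\mathbb E[r\mathbf 1_A]|\ge\Delta/25$. Under that prior, $\Pr(A)\le n^2\varepsilon^2$ by a union bound. Cauchy–Schwarz gives $\mathbb E\,r^2\ge(\Delta/(25n\varepsilon))^2$. The claim follows because $0\le\mathbb E\,r\le B$. ∎

### B.5 Proof of Theorem 4

**Necessity in (a).** Index the reviews by $1,\dots,D$. For a positive $D\times D$ matrix $R$ with row sums $R_a$, column sums $R^b$ and total $\lambda$, put
$$\Gamma(R)=\sum_{a,b}\frac{R_aR^b}{\lambda}\,f\!\Big(\frac{\lambda R_{ab}}{R_aR^b}\Big).$$
Let $V_0,\dots,V_n$ be signed matrices supported on pairwise disjoint sets of rows and pairwise disjoint sets of columns. Write $V_I=\sum_{i\in I}V_i$, and suppose every $R+V_I$ is positive. We claim that
$$\sum_{I\subseteq\{0,\dots,n\}}(-1)^{|I|}\,\Gamma(R+V_I)=0.\tag{7}$$

To see this, choose $\gamma>0$ below every entry of every $R+V_I$, and define
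$$\mu_I(x)=\gamma D^{2-n}+\big((R+V_I)_{x_1x_2}-\gamma\big)\,\mathbf 1[x_3=\dots=x_n=x_1].$$
For $n=2$, the indicator is $1$. This measure is strictly positive and has $(X_1,X_2)$-marginal $R+V_I$, so $G(\mu_I)=\Gamma(R+V_I)$. Each slice is affected by at most one $V_i$. Each term of (1) is therefore unaffected by at least one of the $n+1$ matrices, and it cancels in (7).

We now apply (7) three times. Let $e_{ab}$ denote a matrix unit.

*Step 1: $f$ is a polynomial of degree at most $n$, plus a multiple of $z\ln z$.* Let the top-left $2\times2$ block of $R$ have entries $\rho\in(0,1)$. Let the diagonal entries in positions $3,\dots,n+2$ be arbitrary numbers at least $1$, and let all other entries be $1$. For $\eta\in(0,1)$, take
$$V_0=\eta\rho\,(e_{11}+e_{22}-e_{12}-e_{21}).$$
This matrix changes no row or column sum. With $z=\rho\lambda/(2\rho+D-2)^2$, we get
$$\Gamma(R+V_0)-\Gamma(R)=\frac{2\rho A_\eta(z)}{z},\qquad A_\eta(z)=f((1+\eta)z)+f((1-\eta)z)-2f(z).$$

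Let $V_1,\dots,V_n$ be arbitrary positive increments of the $n$ free diagonal entries. They affect this expression only through $\lambda$. By (7), all $n$-th differences of $A_\eta(z)/z$ vanish on a half-line, whose endpoint tends to $0$ with $\rho$. Since $f$ is continuous, Fréchet's theorem shows that $A_\eta\in\operatorname{span}\{z,\dots,z^n\}$ on $(0,\infty)$.

As $\eta\to0$, $A_\eta/\eta^2$ converges to $z^2f''$ in the sense of distributions. Finite-dimensional subspaces are closed, so $z^2f''$ lies in the same span. Integrating twice,
$$f(z)=c\,z\ln z+\sum_{j=0}^nc_jz^j.$$

*Step 2: $c=0$.* The function $f$ now extends continuously to $0$. Hence (7) extends to diagonal matrices with a positive diagonal $p$, and diagonal increments. With $\lambda=\sum_ip_i$,
$$\Gamma(\operatorname{diag}p)=c\Big(\lambda\ln\lambda-\sum_ip_i\ln p_i\Big)+c_0\lambda+\sum_{j=1}^nc_j\lambda^{j-1}\sum_ip_i^{2-j}.$$
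By (7), the derivative $\partial_{p_1}\cdots\partial_{p_{n+1}}$ of this expression vanishes.

This derivative kills each $\lambda^{j-1}p_i^{2-j}$, because at least $n$ of the differentiations act only on $\lambda^{j-1}$. It also kills $\lambda$ and each $p_i\ln p_i$. It does not kill $\lambda\ln\lambda$. Thus $c=0$.

*Step 3: $c_n=0$.* Let $R$ have all entries $1$, except for free diagonal entries in positions $4,\dots,n+2$. Take
$$V_0=\tfrac12(e_{13}-e_{23}),\qquad V_1=\tfrac12(e_{31}-e_{32}).$$
The matrix $V_0$ affects only the terms of $\Gamma$ in rows $1,2$, and $V_1$ affects only those in columns $1,2$. The mixed difference in $V_0,V_1$ therefore comes from the top-left block alone. It equals
$$\sum_{j=2}^nc_j\lambda^{j-1}\Big[(D+\tfrac12)^{1-j}+(D-\tfrac12)^{1-j}-2D^{1-j}\Big]^2.$$
The terms $j=0,1$ are absent because their brackets are zero. For $j\ge2$, the bracket is positive by strict convexity.

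Let $V_2,\dots,V_n$ increment the $n-1$ free diagonal entries. By (7), the $(n-1)$-th differences of this polynomial in $\lambda$ vanish. Thus $c_n=0$.

**Sufficiency in (a).** Let $f(z)=\sum_{j=0}^{n-1}c_jz^j$. Set $F_1=1$ and, for $2\le j\le n-1$,
$$F_j=\frac1{q_1(x_3,\dots,x_{j+1}\mid x_2)}\prod_{l=3}^{j+1}\frac{q_1(x_2)\,q_2(x_l)}{q_l(x_2)}.$$
For honest forecasts, Bayes' rule gives $q_2(x_l)/q_l(x_2)=P(x_l)/P(x_2)$. Summing over $x_3,\dots,x_{j+1}$,
$$\mathbb E[F_j\mid x_1,x_2]=\Big(\frac{P(x_2\mid x_1)}{P(x_2)}\Big)^{j-1}.$$
Hence $F=c_0+\sum_{j\ge1}c_jF_j$ satisfies
$$\mathbb E[F\mid x_1]=\sum_{x_2}P(x_2)\,f\!\Big(\frac{P(x_2\mid x_1)}{P(x_2)}\Big)\ge0,\tag{8}$$
where the inequality is Jensen's. Averaging over $x_1$ gives $\mathrm{MI}^f(X_1;X_2)$.

**Part (b).** Each reviewer reports a review and a strictly positive forecast. Let $m_j$ be the smallest entry of $q_j$. Put $F^{(1)}=F$, evaluated at the reports, and $F^{(k)}=0$ for $k\ne1$.

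Fix a reviewer $k$. For $j\ne k$, let $\Lambda_j=(1+\sum_i|c_i|)(m_km_j)^{-n}$. Each $F_i$ has at most $n-1$ factors in its denominator, so $|F^{(k)}|\le\sum_{j\ne k}\Lambda_j$. We define two tests of reviewer $k$'s report.

- *Review test.* For $j\ne k$, let $y$ denote the reviews of the remaining $n-2$ reviewers, and form the matrix $C_j(c,y)=q_j(y\mid X_k=c)$. If it has rank $D$, let $C_j^+$ be its Moore–Penrose right inverse and set $L_j=1-C_j^+(\hat y,\hat x_k)$. Otherwise set $L_j=0$.
- *Forecast test.* Set $U=1$ if $q_k(\cdot\mid\hat x_l)\ne q_l(\cdot\mid\hat x_k)$ for some $l\ne k$. Otherwise set $U=0$.

Pay reviewer $k$ the amount
$$F^{(k)}-2\sum_{j\ne k}\Lambda_j\big(L_j+U/m_j\big).$$

Suppose her peers are honest. When $C_j$ has rank $D$, the identity $C_jC_j^+=I$ gives $\mathbb E[L_j\mid x_j,x_k]=\mathbf 1[\hat x_k\ne x_k]$. Given her report, $\Lambda_j$ depends only on $x_j$. Honest reports always have $U=0$. The tests thus leave her honest expected pay unchanged, at every prior and every $x_k$, and this pay is nonnegative by (8).

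Since $n\ge3$, every $C_j$ has at least $D$ columns. All these matrices have rank $D$ outside a proper algebraic set of priors. At such a prior, we claim that every dishonest report satisfies
$$\mathbb E[L_j+U/m_j\mid x_j,x_k]\ge1\quad\text{for all }j\ne k\text{ and all }x_j.\tag{9}$$

For a false review, this follows from the review test. Suppose instead that the review is true and the forecast is false. Then the ratio $q_k/P(\cdot\mid x_k)$ is not constant.

If $U$ were zero on every profile with the given $x_j$, the ratio would be constant on the slice $\{X_j=x_j\}$. It would also be constant on each slice $\{X_l=c\}$ of a third reviewer $l$. Each of the latter slices meets the former, so the ratio would be constant everywhere, a contradiction. Some profile with this $x_j$ therefore has $U=1$. Its probability given $(x_j,x_k)$ is at least $m_j$, which proves (9).

By (9), every dishonest report earns at most $-\mathbb E[\sum_j\Lambda_j\mid x_k]<0$. Honesty is thus the unique best response. ∎

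### B.6 Proof of Theorem 5

**Honest pay.** If $Y\sim p$, then $\mathbb E\,Q(q,Y)=\|p\|_2^2-\|p-q\|_2^2$. Under honest play, the expected forecast payments therefore telescope to zero. Each review payment has mean zero given $x_{k-1}$.

In the bonus, condition on $x_{n-1}$. The denominator of $Z_j$ cancels the conditional probability of $(x_1,\dots,x_{2j})$, so
$$\mathbb E\,Z_j=\prod_{i=1}^j\ \sum_{x_{2i-1},x_{2i}}P(x_{2i}\mid x_{2i-1})P(x_{2i-1}\mid x_{2i})=\prod_{i=1}^j\big(1+\chi^2(X_{2i-1};X_{2i})\big).$$
On $\mathcal P_S$, all pairs have the same law. Thus
$$W(P)=\varphi\Big(\frac{\chi^2(X_1;X_2)}{S-1}\Big).$$
This function is continuous, vanishes on $\mathcal P_1$, and is monotone by data processing.

The $\chi^2$ information of the type with itself is at most $S-1$. Data processing gives $\chi^2(X_1;X_2)\le S-1$, so $B\le\varphi(1)=1$. Two equally likely types near distinct point masses have $\chi^2\to1$, so $\Delta\ge\varphi(1/(S-1))$.

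It remains to bound $\varphi$ from below. On $(0,1]$, we have $0\le\kappa(u)\le\min\{1,1/(d^2u)\}$, so $\int_0^1\kappa^2\le2/d^2$. If $u=\sin^2\vartheta\le1/d^2$ with $\vartheta\in[0,\pi/2]$, then $d\vartheta\le\pi/2$. In that case $\sin(d\vartheta)\ge\frac2\pi d\sin\vartheta$, and $\kappa(u)\ge4/\pi^2$. Consequently, for $v\in[0,1]$,
$$\varphi(v)\ge\frac8{\pi^4}\min\{1,d^2v\}\ge\frac1{13}\min\{1,d^2v\}.$$

**(a)** Reviewer $k$'s forecast affects her pay only through $Q(q_k,\hat x_{-k})$, so her true belief is the uniquely best forecast. Her review affects her pay only through $Q(\pi_{\hat x_k},\hat x_{k+1})$. Against honest peers, reporting $c'$ after observing $c$ loses
$$\alpha\,\mathbb E\Big[\big\|P(X_{k+1}=\cdot\mid X_{k-1},X_k=c)-P(X_{k+1}=\cdot\mid X_{k-1},X_k=c')\big\|_2^2\ \Big|\ X_k=c\Big],$$
which is nonnegative.

**(b)** Under second-order stochastic relevance, this loss is at least $\alpha\gamma$ for all $c'\ne c$, where $\gamma>0$ depends only on the prior. So honesty is the unique best response after full effort.

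A reviewer who skips a criterion has at least two possible reviews consistent with what she observed. She therefore submits a wrong review with probability at least $\min_xP(x)$. Her expected loss is at least $\alpha\gamma\min_xP(x)$, which exceeds her saved effort when $\alpha$ is large.

**(c)** With zero effort and independent randomization, the submitted reviews are independent, with some laws $\sigma_1,\dots,\sigma_n$. By strict propriety, every equilibrium forecast is almost surely $q_k=\bigotimes_{j\ne k}\sigma_j$.

The expected forecast payments again telescope to zero. Each review payment has mean zero, because $\pi_c=\sigma_{k+1}$ for every $c$ in the support of $\sigma_k$. Finally, $Z_j=1$ almost surely, so the bonuses total $\sum_ja_j=\varphi(0)=0$. ∎
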